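# On Learning Thresholds for Graph Attention with Edge Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for graph attention on the contextual stochastic block model (CSBM) usually build the attention function from the true parameters. We determine when it can be learned. We consider a CSBM with $n$ nodes, average degree $D$, and noisy Gaussian edge features of dimension $h$ whose means $\pm\nu$ have an unknown direction. We prove two sharp thresholds. The first says when perfect classification is statistically possible, and above it one labelled node is enough. The second is a threshold on the number of labels for efficient learning in high dimension:
$$k_*=\Big(\tfrac23(1-\lambda-\xi)_+\Big)^{3/2}\,\frac{\sqrt{nh}}{D\|\nu\|^2},$$
where $\lambda$ and $\xi$ are the signal-to-noise ratios of the graph and of the node features. Above $k_*$, a polynomial-time form of self-training classifies perfectly down to the statistical threshold. Below $k_*$, every polynomial of degree $o(h/(D^2\|\nu\|^4))$ has vanishing correlation with the classes, and we find the best such correlation to leading order. The lower bound rests on a comparison with an erasure model that keeps track of degree.

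## 1 Introduction

Many graphs carry a feature vector on every edge and a label on only a few nodes. Graph attention [24] is a standard way to use such data. A learned function scores each edge, and each node averages its neighbors with weights given by the scores. The scores help when they tell edges inside a class from edges between classes. The edges do not come marked in this way, so the scoring function must be inferred together with the classes.

### 1.1 Motivation and goals

Fountoulakis, He, Lattanzi, Perozzi, Tsitsulin and Yang [6] added Gaussian edge features to the CSBM and asked when graph attention classifies every node correctly. Their constructions use the true means of the edge and node features, and they name the use of a fixed classifier as a limitation. They also report that on real data with few labels, trained attention behaves much like graph convolution.

We study their model with both directions unknown. To learn from an edge one needs information about both of its endpoints. To classify a node with what was learned, one needs information about a neighbor as well. The gain from attention is therefore cubic in what is already known about the classes. With few labels it stalls, and with slightly more it grows until all nodes are classified. Our goal is to locate this transition and to decide whether a different method can avoid it.

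### 1.2 Contributions

The noise has unit variance. Put $\Gamma=D\|\nu\|^2$ and $\Lambda=n\Gamma^2/(2h)$. The assumptions are in Section 3.2.

1. *Statistical threshold.* Perfect classification has a sharp threshold at $(1/\Gamma+1/\Lambda)^{-1}=2\log n$. Above it one label suffices. Below it, labelling half of the nodes does not.
2. *Efficient learning above $k_*$.* With $(1+\varepsilon)k_*$ labels and $\lambda+\xi<1$, a polynomial-time algorithm attains the statistical threshold. Its final step is a two-head graph attention layer with a learned attention vector.
3. *Failure of low-degree estimators below $k_*$.* With $(1-\varepsilon)k_*$ labels, all polynomials of degree $o(n/\Lambda)$ have vanishing correlation with the class of a node. The best correlation is given by the smallest nonnegative root of an explicit cubic.
4. *An erasure comparison for polynomials.* We bound low-degree correlation by the probability that a random system of parity equations contains a short derivation of the target.

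For example, let $d=h=n$, where $d$ is the dimension of the node features. Let $D=\log^3n$, $\Gamma=3\log n$ and $\lambda=\xi=0$. Then one label is statistically sufficient. Our algorithm needs about $0.18\,n/\log n$ labels, and with a constant fraction fewer, polynomials of degree $o(n/\log^2 n)$ fail.

## 2 Relevant Work

Graph attention on the CSBM is analyzed in [6, 7, 15], where the positive results use attention parameters set by hand. The negative result of [6] for noisy edge features concerns one fixed layer applied to the raw node features. We do not use it.

Without edge features, weak recovery in the CSBM has its threshold at $\lambda+\xi=1$ in our notation, and efficient algorithms attain it [5, 14]. There is also no computational gap in the multi-layer version of [9]. Sharp thresholds for exact recovery are given in [2, 26]. Our statistical threshold has the same form as Ndaoud's threshold for a Gaussian mixture with unknown mean [19].

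The closest work is by Lei, Zhang and Zhu [13]. They consider many graphs on one node set, each assortative or disassortative with unknown sign. Their layers play the role of our edge feature coordinates. They give low-degree evidence for a computational gap and locate it up to logarithmic factors, with no labels or node features. Richard and Montanari [21] showed that side information lets message passing succeed in tensor PCA, and found a threshold for that algorithm. The same mechanism is at work here. We obtain exact constants for both thresholds, the joint effect of graph, node features and labels, and a matching bound for all polynomials of growing degree.

The low-degree framework for estimation is due to Schramm and Wein [22]. Sohn and Wein [23] proved sharp thresholds in it by constructing dual certificates. Fu and Sohn [8] extended these results to hypergraphs and sparse tensor PCA. Our proof instead adapts information percolation, due to Polyanskiy and Wu [20] and Abbe and Boix-Adserà [1]. That method bounds mutual information, so it cannot show failure where recovery is statistically possible. The new ingredient is a version that acts on polynomials.

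On the algorithmic side, self-avoiding walk and tree polynomials come from [10, 17, 23]. The device of leaving out a group of nodes comes from [18].

## 3 Preliminaries

### 3.1 The contextual stochastic block model with unknown means

The classes $y_1,\dots,y_n$ are independent and uniform on $\{\pm1\}$. For an unordered pair $e=\{i,j\}$ put $y_e=y_iy_j$. Given $y$, the edge indicators $A_e$ are independent, with law $\mathrm{Ber}(p)$ if $y_e=1$ and $\mathrm{Ber}(q)$ otherwise. Let $\mathcal E$ be the edge set, $m=|\mathcal E|$, and $N_i$ the neighborhood of $i$. The features are
$$x_i=y_i\mu+g_i\in\mathbb R^d,\qquad E_e=A_e(y_e\nu+g_e)\in\mathbb R^h,$$
with independent standard Gaussian vectors $g_i,g_e$. This is the model of [6] with the noise scaled to one.

The means $\mu$ and $\nu$ are independent and uniform on spheres of radii $\kappa$ and $\theta$. An algorithm can rotate the features at random, so our positive results also hold for all fixed means with these norms.

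Each node is labelled independently with probability $\alpha=k/n$. We set $\ell_i=y_i$ if $i$ is labelled and $\ell_i=0$ otherwise. An estimator sees $(\ell,A,X,E)$ and knows the scalar parameters.

Let $\bar p=(p+q)/2$, $\rho=(p-q)/(p+q)$ and $D=n\bar p$. Define
$$\lambda=\frac{D\rho^2}{1-\bar p},\quad \xi=\frac{n\kappa^4}{d},\quad \Gamma=D\theta^2,\quad \Lambda=\frac{n\Gamma^2}{2h},\quad \Gamma_*=\Big(\frac1\Gamma+\frac1\Lambda\Big)^{-1},\quad M=\frac n\Lambda=\frac{2h}{\Gamma^2}.$$
We write w.h.p. for "with probability $1-o(1)$".

### 3.2 Assumptions

We assume the following throughout.

- **(A1)** $D=\Omega(\log^2n)$ and $\bar p\le1-\Omega(1)$.
- **(A2)** $\lambda$ and $\xi$ have finite limits. We write $b=\lim(\lambda+\xi)$.
- **(A3)** $\theta\to0$, $\Gamma\to\infty$ and $\Lambda\to\infty$.

The lower bound on $D$ is that of [6]. Under (A2), the graph and the node features carry bounded information per node, and $\rho=O(D^{-1/2})$. Under (A3), each edge feature is noisy, but together they are informative. For the computational results we add:

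- **(A4)** $\Lambda=o(D)$ and $M=o(d)$.

This says that the features are high-dimensional, and it implies $M\to\infty$. Its first part is equivalent to $m\theta^4=o(h)$. In the opposite case $m\theta^4/h\to\infty$, principal component analysis of the edge features finds the direction of $\nu$ without labels.

### 3.3 Graph attention and self-training

An attention head with vector $s\in\mathbb R^h$, applied to node values $v$, outputs
$$H_i(s,v)=\sum_{j\in N_i}\gamma_{ij}v_j,\qquad \gamma_{ij}=\frac{\exp(s^TE_{ij})}{\sum_{l\in N_i}\exp(s^TE_{il})}.$$
Given a guess $v$ for the classes, we fit the attention vector by
$$S(v)=\sum_{\{i,j\}\in\mathcal E}v_iv_jE_{ij}.$$
Self-training alternates between fitting the parameters and updating the guess. With linearized attention, one round sets $w=\sum_jv_jx_j$ and
$$v_i\leftarrow \ell_i+\frac{\kappa^2}{d}w^Tx_i+\frac{\rho}{1-\bar p}\sum_{j\ne i}(A_{ij}-\bar p)v_j+\frac{\theta^2}{h}\sum_{j\in N_i}\big(S(v)^TE_{ij}\big)v_j. \tag{1}$$
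Start from $v=0$ and expand $L$ rounds as a nested sum. Delete the terms in which two indices of the same kind coincide, counting $i$ as an index. We call the result $v^{(L)}$. Appendix C.1 defines it formally.

### 3.4 Low-degree estimators

Following [22], let
$$\mathrm{Corr}_K=\sup_f\frac{\mathbb E[f\,y_1]}{\sqrt{\mathbb E f^2}},$$
where $f$ ranges over polynomials of degree at most $K$ in the entries of $(\ell,A,X,E)$. The least mean squared error of such a polynomial for $y_1$ is $1-\mathrm{Corr}_K^2$.

## 4 Results

We first allow unlimited computation and then restrict it. Full proofs are in the appendices.

### 4.1 Unlimited computation

The first result describes the fitted attention vector. It holds for all guesses at once, so the guess may depend on the data.

**Proposition 1.** *Let $\mathrm{ov}(v)=\langle v,y\rangle/n$. W.h.p., uniformly over $v\in\{\pm1\}^n$,*
$$\langle S(v),\nu\rangle=m\theta^2\big(\mathrm{ov}(v)^2+o(1)\big),\qquad \|S(v)\|^2=mh+m^2\theta^2\big(\mathrm{ov}(v)^4+o(1)\big).$$
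*In particular, if $|\mathrm{ov}(v)|\to1$, then $s=S(v)/\|S(v)\|$ satisfies $\langle s,\nu\rangle=(1+o(1))\sqrt{\Gamma_*/D}$.*

*Proof sketch.* Given $y$, $\nu$ and the graph, $S(v)$ is Gaussian. Its fluctuations are small enough for a union bound over all $v$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

1. *If $\Gamma_*\ge(2+\varepsilon)\log n$, then an estimator that uses no labels outputs $y$ or $-y$ w.h.p. Hence one label suffices for perfect classification.*
2. *If $\Gamma_*\le(2-\varepsilon)\log n$ and $\alpha\le1/2$, then every estimator outputs $y$ with probability $o(1)$.*

*Proof sketch.* A maximizer of $\|S(v)\|$ is correct on almost all nodes, up to sign. One attention layer removes the remaining errors. For part 2, we find many nodes whose class can be flipped with little loss of posterior probability.

*Discussion of Theorem 2.* An attention layer that is given $\nu$ has signal-to-noise ratio $\Gamma$ at each node. The term $1/\Lambda$ is the statistical price of learning $\nu$. The estimator in part 1 searches over $2^n$ guesses.

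### 4.2 Limited computation

Now assume (A4), and suppose that $\alpha\sqrt\Lambda\to a<\infty$. This is no restriction for the algorithm, which can discard surplus labels. Define
$$z_0=0,\qquad z_{L+1}=a+bz_L+z_L^3,\qquad a_*=\max_{z\ge0}\big[(1-b)z-z^3\big]=\sqrt{\tfrac4{27}(1-b)_+^3}.$$
If $a>a_*$, then $z_L\to\infty$. If $a<a_*$, then $z_L$ converges to the smallest nonnegative root $z_*$ of $z=a+bz+z^3$. The value $a=a_*$ corresponds to
$$k_*=\frac{na_*}{\sqrt\Lambda}=\Big(\tfrac23(1-b)_+\Big)^{3/2}\frac{\sqrt{nh}}{\Gamma}$$
labels. The recursion describes self-training.

**Proposition 3.** *For fixed $L\ge1$, both $\frac{\sqrt\Lambda}{n}\langle v^{(L)},y\rangle$ and $\frac{\sqrt\Lambda}{n}\|v^{(L)}\|^2$ converge to $z_L$ in mean square.*

*Proof sketch.* The monomials of $v^{(L)}$ are indexed by trees, whose total weight obeys the recursion. A single counting bound shows that overlapping trees are negligible.

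The next proposition is our tool for bounding all polynomials. Let $\chi$ be uniform on $\{\pm1\}^{\mathcal V}$ for a finite set $\mathcal V\ni1$, and write $\chi_F=\prod_{u\in F}\chi_u$. Suppose the data consist of finitely many *blocks* that are independent given $\chi$ and have finite moments.

Give each block $\mathcal B$ an auxiliary random variable $\omega_{\mathcal B}$. These are independent of each other and of $\chi$. Let $T_{\mathcal B}$ be a linear map from polynomials in the data of $\mathcal B$ to functions of $(\chi,\omega_{\mathcal B})$. Call it *admissible* if $T_{\mathcal B}1=1$ and, given any value of $\chi$, it preserves means and does not increase variances. Define $T$ by linearity and $T\prod_{\mathcal B}\phi_{\mathcal B}=\prod_{\mathcal B}T_{\mathcal B}\phi_{\mathcal B}$.

**Proposition 4.** *If every $T_{\mathcal B}$ is admissible, then so is $T$. Moreover, every polynomial $f$ satisfies*
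$$\mathbb E[f\chi_1]^2\le\mathbb E[f^2]\;\mathbb P_\omega\big(\text{the Fourier coefficient of }Tf(\cdot,\omega)\text{ at }\chi_1\text{ is nonzero}\big).$$

*Proof.* Fix $\chi$. By independence, $T$ preserves means. Let $G_{\mathcal B}$ be the Gram matrix of the monomials of block $\mathcal B$ of degree at most $\deg f$, and let $G'_{\mathcal B}$ be that of their images. Admissibility gives $0\preceq G'_{\mathcal B}\preceq G_{\mathcal B}$. Hence $\bigotimes G'_{\mathcal B}\preceq\bigotimes G_{\mathcal B}$, so $T$ does not increase second moments.

Let $\mathcal C$ be the event in the statement. Then $\mathbb E[f\chi_1]=\mathbb E[(Tf)\chi_1]=\mathbb E[(Tf)\chi_1\mathbf 1_{\mathcal C}]$. Cauchy–Schwarz finishes the proof. ∎

The following theorem is our main result.

**Theorem 5.** *Assume (A1)–(A4) and $\alpha\sqrt\Lambda\to a$.*

1. *If $a>a_*$, then a polynomial-time algorithm classifies $n-o(n)$ nodes correctly w.h.p. If also $\Gamma_*\ge(2+\varepsilon)\log n$ for a fixed $\varepsilon>0$, then a polynomial-time algorithm classifies all nodes correctly w.h.p.*
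2. *If $a<a_*$, then for every $K$ with $K\to\infty$ and $K=o(M)$,*
$$\mathrm{Corr}_K^2=\frac{z_*+o(1)}{\sqrt\Lambda}\longrightarrow0 .$$

*Proof sketch.* For part 1, take $L$ so that $z_L$ is large, and fit an attention vector to $v^{(L)}$. The leading eigenvector of the matrix of edge scores then classifies most nodes. We refit once and finish as in Theorem 2.

For part 2, we construct admissible maps under which each observation is either erased or reveals exact parities. A polynomial of degree $K$ can then correlate with $y_1$ only if $y_1$ is a product of revealed parities involving at most $3K$ variables. The probability of this event obeys the same cubic.

*Discussion of Theorem 5.* The transition is discontinuous. Below it, $z_*\le\frac32\cdot\frac a{1-b}$, and $a/(1-b)$ is the fixed point when the attention term is removed. So attention gains at most a factor $3/2$ in a vanishing squared correlation. Above the transition it classifies almost all nodes.

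The graph and the node features enter only through their distance to the threshold $b=1$ of [5, 14]. For $b\ge1$, every $a>0$ is enough.

Part 2 is an unconditional statement about polynomials. For general efficient algorithms it is evidence and not proof, and it is meaningful when $M\gg\log n$. General forms of the low-degree conjecture have counterexamples [4, 16].

## 5 Conclusion

Edge features can determine every class while the attention function that exploits them stays out of reach of low-degree estimators. We found the number of labels at which this changes, and showed that a form of self-training attains it. This offers one possible reason why trained attention may perform like convolution. We have not tested it on real data.

Three questions remain. The boundary case $\Lambda=\Theta(D)$ is not covered. The exponent in our running time grows as $a$ approaches $a_*$, and it would be useful to know whether gradient training attains the same constant. We also have not shown that degree of order $M$ suffices below the threshold.

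## Appendix A: Elementary results

The letter $C$ denotes constants that do not depend on $n$. We use five standard facts.

- **(F1)** If a graph has independent edges with probabilities at most $p_0$, where $p_0\ge\log n/n$, then $\|A-\mathbb EA\|\le C\sqrt{np_0}$ w.h.p. [12, Theorem 5.2].
- **(F2)** Let $G$ be symmetric, with independent $N(0,1)$ entries on the edges of a graph of maximum degree $\Delta\ge\log n$ and zeros elsewhere. Then $\|G\|\le C\sqrt\Delta$ w.h.p. This is [3, Theorem 1.1] with Gaussian concentration.
- **(F3)** Let $g\sim N(0,I_h)$ and fix $u$. With probability at least $1-4e^{-n}$, both $|\langle u,g\rangle|\le C\|u\|\sqrt n$ and $|\|g\|^2-h|\le C(\sqrt{hn}+n)$ hold. This is the Gaussian tail bound with [11, Lemma 1].
- **(F4)** Let $W=\tau uu^T+W'$ be symmetric, with $\tau>0$ and $\|u\|=1$. A leading unit eigenvector $\hat u$ of $W$ satisfies $\min_\pm\|\hat u\pm u\|\le C\|W'\|/\tau$ [27].
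- **(F5)** If $N\to\infty$ jointly Gaussian standard variables have pairwise correlations at most $\epsilon=o(1)$, then their minimum is at most $-(1-o(1))\sqrt{2\log N}$ w.h.p. This follows from Slepian's inequality [25, Section 7.2], by comparison with $\sqrt\epsilon\,g_0+\sqrt{1-\epsilon}\,g_i$.

**Lemma A.1.** *W.h.p. all degrees are $(1+o(1))D$, so that $m=(1+o(1))nD/2$, and every $v\in\mathbb R^n$ satisfies*
$$\Big|\sum_{\{i,j\}\in\mathcal E}v_iv_j-\frac{\bar p}2\Big(\sum_iv_i\Big)^2\Big|\le C\sqrt D\,\|v\|^2. \tag{2}$$

*Proof.* Given $y$, the edge probabilities are $\bar p(1\pm\rho)$ with $\rho\to0$. The degrees therefore concentrate by the Chernoff bound. Also $\|\mathbb E[A\mid y]-\bar p\mathbf 1\mathbf 1^T\|\le D|\rho|+1=O(\sqrt D)$. Together with (F1), this gives (2). ∎

On this event $m\theta^2=(1+o(1))n\Gamma/2$. Since $\sqrt{hn}=n\Gamma/\sqrt{2\Lambda}$, we get
$$\sqrt{nm\theta^2}+\sqrt{hn}+n=o(m\theta^2),\qquad \frac{Dm\theta^4}{h+m\theta^2}=(1+o(1))\Gamma_*. \tag{3}$$

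## Appendix B: Proofs for unlimited computation

### B.1 Proof of Proposition 1

Condition on $y$, $\nu$ and a graph that satisfies Lemma A.1. For fixed $v\in\{\pm1\}^n$,
$$S(v)=Q(v)\nu+\sqrt m\,g,\qquad Q(v)=\sum_{\{i,j\}\in\mathcal E}v_iv_jy_iy_j,\qquad g\sim N(0,I_h).$$
By (2), $Q(v)=m(\mathrm{ov}(v)^2+o(1))$ uniformly in $v$.

Apply (F3) with $u=\nu$ and take a union bound over the $2^n$ choices of $v$. Then $\langle S(v),\nu\rangle$ differs from $Q(v)\theta^2$ by at most $C\sqrt{nm\theta^2}$. Also $\|S(v)\|^2$ differs from $Q(v)^2\theta^2+mh$ by at most $Cm(\sqrt{nm\theta^2}+\sqrt{hn}+n)$. All claims now follow from (3). ∎

### B.2 The final attention layer

Split $[n]$ into $J\ge3$ fixed groups of nearly equal size. Let $U_1,\dots,U_J$ be their complements. The data induced on each $U_l$ form an instance of the same model. Up to factors $1+o(1)$, its parameters $D,\lambda,\xi,\Gamma$ are multiplied by $1-1/J$, and $\Lambda$ is multiplied by $(1-1/J)^3$.

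**Lemma B.1.** *Let $\Gamma_*\ge(2+\varepsilon)\log n$, and let $J$ be a sufficiently large constant. Suppose that $\hat y^{\,l}\in\{\pm1\}^{U_l}$ is computed from the data induced on $U_l$ and independent randomness. Suppose that w.h.p. it has $o(n)$ errors up to sign. Then from these vectors and the data one can compute $y$ or $-y$ in polynomial time, w.h.p.*

*Proof.* Flip each $\hat y^{\,l}$ so that it has positive inner product with $\hat y^1$ on $U_l\cap U_1$. W.h.p. all the vectors now approximate $y$, or all approximate $-y$. The rule below is odd in $\hat y^{\,l}$, so it suffices to analyze it for the sign that approximates $y$.

Fix $l$ and drop it from the notation. Let $s=S(\hat y)/\|S(\hat y)\|$, computed on $U$. Classify $i\notin U$ by the sign of
$$H_i(s/n,\hat y)-H_i(-s/n,\hat y), \tag{4}$$
where both heads attend only to $N=N_i\cap U$.

Put $D'=|U|\bar p$ and $\theta'=\langle s,\nu\rangle$. By Proposition 1, for large $J$ we have $\theta'>0$ and $D'\theta'^2\ge(2+\varepsilon/2)\log n$ w.h.p. Also $\sum_{j\in U}y_j=o(n)$ w.h.p.

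Condition on $y,\nu,\hat y,s$. The pairs between $i$ and $U$ have not been used. By Bernstein's inequality, with probability $1-o(1/n)$,
$$|N|=(1+o(1))D',\qquad \sum_{j\in N}y_j\hat y_j=(1+o(1))D',\qquad \sum_{j\in N}y_j=o(D').$$
Let $\bar y$ be the average of $\hat y$ over $N$, and put $P_i=\sum_{j\in N}(s^TE_{ij})(\hat y_j-\bar y)$. Given such an $N$, the variable $y_iP_i$ is Gaussian with mean $(1+o(1))\theta'D'$ and variance at most $|N|$. For a small constant $\gamma>0$,
$$\mathbb P(y_iP_i\le\gamma\theta'D')\le\exp\big(-(1-\gamma-o(1))^2D'\theta'^2/2\big)=o(1/n).$$

The function $\beta\mapsto H_i(\beta s,\hat y)$ has derivative $P_i/|N|$ at zero. Its second derivative is a third joint cumulant under the attention weights. It is therefore at most $8\max_j(s^TE_{ij})^2$ in absolute value, which is $O(\log n)$ for all $i$ w.h.p.

Thus (4) equals $2P_i/(n|N|)+O(n^{-2}\log n)$. Since $\theta'\ge n^{-1/2}$, it has sign $y_i$. A union bound over the nodes completes the proof. ∎

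### B.3 Proof of Theorem 2

**Part 1.** Let $\hat y^{\,l}$ maximize $\|S(v)\|$ over $v\in\{\pm1\}^{U_l}$, with $S$ computed on $U_l$. By Proposition 1, its overlap with $y$ tends to one in absolute value. Apply Lemma B.1.

**Part 2.** Let $\Omega_d(t)=\mathbb Ee^{tu_1}$ for $u$ uniform on the unit sphere of $\mathbb R^d$. On vectors $v$ that agree with the labels, the posterior is proportional to
$$\mathbb P(A\mid v)\cdot\Omega_d\Big(\kappa\Big\|\sum_jv_jx_j\Big\|\Big)\cdot\Omega_h\big(\theta\|S(v)\|\big). \tag{5}$$
The series
$$\Omega_d(t)=\sum_{j\ge0}\frac{t^{2j}}{2^jj!\,d(d+2)\cdots(d+2j-2)}$$
gives $0\le\Omega_d'(t)=\frac td\Omega_{d+2}(t)\le\frac td\Omega_d(t)$ for $t\ge0$. Let $y^{(i)}$ be $y$ with entry $i$ flipped.

*Step 1: the first two factors.* Let $L_i$ be the ratio of their product at $y^{(i)}$ to their product at $y$. Given $y$, this is a likelihood ratio for $(A,X)$. Hence $\mathbb EL_i\le1$, and $\mathbb E\log(1/L_i)$ is a sum of two Kullback–Leibler divergences.

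The divergence of the graph is $O(D\rho^2)=O(1)$. If $\kappa\le1$, that of the node features is at most $2\kappa^2\le2$ by convexity. If $\kappa>1$, the bound on $\Omega_d'$ shows that it is at most
$$\frac{2\kappa^2}{d}\,\mathbb E\Big|\Big\langle y_ix_i,\sum_{j\ne i}y_jx_j\Big\rangle\Big|\le\frac{2\kappa^2}d\sqrt{nd+3n^2\kappa^4}=2\sqrt{\xi+3\xi^2}.$$
It follows that $\mathbb E|\log L_i|=O(1)$.

Put $\gamma=\varepsilon/8$. Let $I$ be the set of unlabelled nodes with $L_i\ge n^{-\gamma}$. By Markov's inequality, $|I|\ge n/3$ w.h.p. Condition on $y,\ell,A,X,\nu$, which determine $I$, and assume the event of Lemma A.1.

*Step 2: the third factor.* Put $Z=S(y)$ and $Z_i=\sum_{e\ni i}y_eE_e$. Then $S(y^{(i)})=Z-2Z_i$. So flipping $i$ does not decrease the third factor if $\langle Z_i,Z-Z_i\rangle\le0$.

Let $\beta_i=|N_i|/m$ and $R_i=Z_i-\beta_iZ$. The vectors $R_i$ are centered, jointly Gaussian and independent of $Z$. The covariance of $R_i$ is $V_iI_h$, where $V_i=m\beta_i(1-\beta_i)=(1+o(1))D$. For $i\ne j$ the cross-covariance is $(A_{ij}-m\beta_i\beta_j)I_h$. Therefore the variables
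$$G_i=\frac{\langle R_i,Z\rangle}{\|Z\|\sqrt{V_i}}$$
are jointly Gaussian and standard, with correlations $o(1)$. Expanding,
$$\langle Z_i,Z-Z_i\rangle=V_i\Big(\frac{\|Z\|^2}m-\frac{\|R_i\|^2}{V_i}\Big)+(1-2\beta_i)\sqrt{V_i}\,\|Z\|\,G_i.$$

By Proposition 1, $\|Z\|^2/m=h+(1+o(1))m\theta^2$ w.h.p. By (F3) and (3), $\|R_i\|^2/V_i=h+o(m\theta^2)$ for all $i$ w.h.p. Using (3) again, the expression is negative whenever $G_i\le-(1+o(1))\sqrt{\Gamma_*}$, for a suitable $o(1)$ term that does not depend on $i$.

*Step 3: counting flips.* Split $I$ into $\lceil n^{2\gamma}\rceil$ sets of size at least $n^{1-2\gamma}/4$. Since $2(1-2\gamma)>2-\varepsilon$, (F5) shows that each set contains such a node with probability $1-o(1)$, uniformly over the sets. By Markov's inequality, w.h.p. at least half of them do.

Each of these flips has posterior probability at least $n^{-\gamma}$ times that of $y$. So w.h.p. the posterior probability of $y$ is at most $2n^{-\gamma}$. Every estimator therefore succeeds with probability at most $o(1)+2n^{-\gamma}$. ∎

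## Appendix C: Proofs for limited computation

Let $\mathcal V=[n]\sqcup[d]\sqcup[h]$. Its elements are called *variables*. They are the nodes $i,j$, the node feature coordinates $r$, and the edge feature coordinates $c$. Write
$$y_i=\chi_i,\qquad \mu_r=\kappa\chi_r/\sqrt d,\qquad \nu_c=\theta\chi_c/\sqrt h,$$
where $(\chi_r)$ and $(\chi_c)$ are uniform on spheres of radii $\sqrt d$ and $\sqrt h$. The blocks are the labels $\ell_i$, the entries $x_{ir}$, and the pairs $(A_e,E_e)$. They are independent given $\chi$.

### C.1 Proof of Proposition 3

*Step 1: trees.* A *factor* is a set $F$ of one of four kinds. Each has a statistic $Y_F$ and a weight $\eta_F$.

| $F$ | $Y_F$ | $\eta_F$ |
|---|---|---|
| $\{i\}$ | $\ell_i$ | $\alpha$ |
| $\{i,r\}$ | $\kappa x_{ir}/\sqrt d$ | $\kappa^2/d$ |
| $\{i,j\}$ | $\rho(A_{ij}-\bar p)/(1-\bar p)$ | $\lambda/n$ |
| $\{i,j,c\}$ | $\theta E_{ij,c}/\sqrt h$ | $\bar p\theta^2/h$ |

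The quantities $\rho$, $\theta$ and $\kappa^2/d=\sqrt{\xi/(nd)}$ tend to zero. Direct calculation gives, uniformly in $\chi$,
$$\mathbb E[Y_F\mid\chi]=(1+o(1))\eta_F\chi_F,\qquad \mathbb E[Y_F^2\mid\chi]=\eta_F\big(1+o(1)(1+\chi_F^2)\big). \tag{6}$$

A *tree rooted at node $i$* is a set $\tau$ of factors with three properties:

- The incidence graph of its factors and their variables is a tree.
- The root lies in exactly one factor.
- Every other variable that occurs lies in exactly two factors.

Its *height* is the largest number of elements of $[n]$ on a path from the root. Put $Y_\tau=\prod_{F\in\tau}Y_F$ and $\eta_\tau=\prod_{F\in\tau}\eta_F$. We define
$$v_i=v_i^{(L)}=\sum_\tau Y_\tau,$$
where $\tau$ runs over trees rooted at $i$ of height at most $L$. These have bounded size. So $v$ has bounded degree and can be computed in polynomial time.

A shape with $n_1$ non-root nodes, $n_2$ node feature coordinates and $n_3$ edge feature coordinates has $(1+o(1))n^{n_1}d^{n_2}h^{n_3}/|\mathrm{Aut}|$ copies. Let $W_L$ be the total weight computed with these leading terms. A tree begins in one of four ways:

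- with the factor $\{i\}$;
- with $\{i,j\}$, followed by a tree at $j$;
- with $\{i,r\}$ and $\{j,r\}$, followed by a tree at $j$;
- with $\{i,j,c\}$ and $\{i',j',c\}$, followed by trees at $j,i',j'$, where $i',j'$ are unordered.

We have $nd(\kappa^2/d)^2=\xi$ and $\frac12n^3h(\bar p\theta^2/h)^2=\Lambda$. Hence $W_0=0$ and $W_{L+1}=\alpha+(\lambda+\xi)W_L+\Lambda W_L^3$. It follows that
$$\sum_\tau\eta_\tau=(z_L+o(1))/\sqrt\Lambda. \tag{7}$$

The factors of a tree lie in different blocks, because two factors on the same pair would form a cycle. Since $d,h\to\infty$, all fixed moments of $\chi$ are bounded. Also, the expected product of the squares of boundedly many distinct entries tends to one. So (6) gives
$$\mathbb E[y_iY_\tau]=(1+o(1))\eta_\tau,\qquad \mathbb EY_\tau^2=(1+o(1))\eta_\tau. \tag{8}$$
Let $\tau,\tau'$ be trees with roots $i,i'$ and no common variable. In the same way, $\mathbb E[y_iY_\tau\,y_{i'}Y_{\tau'}]$ and $\mathbb E[Y_\tau^2Y_{\tau'}^2]$ are both $(1+o(1))\eta_\tau\eta_{\tau'}$.

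*Step 2: overlapping trees.* Let $t_u$ be $\sqrt{M/n}$, $\sqrt{M/d}$ or $\sqrt{M/h}$, according to the kind of the variable $u$. There are $M/t_u^2$ variables of that kind. The first value is $\Lambda^{-1/2}$ and the third is $\sqrt2/\Gamma$. All three tend to zero.

Consider a tuple of at most four trees. Let $\mathcal H$ be the bipartite graph that joins each block used to the variables of its used factors. Each tree embeds in $\mathcal H$, so all variables other than roots have degree at least two. Call a block *mixed* if two different factors in it are used.

Let $\Pi$ be the product, with multiplicity, of the statistics used in one block. We claim that
$$|\mathbb E[\Pi\mid\chi]|\le CM\prod_u\frac{t_u}M(1+|\chi_u|)^4, \tag{9}$$
where $u$ runs over the neighbors of the block, and that $C$ may be replaced by $o(1)$ if the block is mixed. We check this for each kind of block, omitting the factors $(1+|\chi_u|)^4$.

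- A label gives at most $\alpha\le C\Lambda^{-1/2}=Ct_i$.
- A node feature gives at most $C\kappa^2/d\le C/\sqrt{nd}=Ct_it_r/M$.
- A pair that uses only $\{i,j\}$ gives at most $C/n=Ct_it_j/M$.
- A pair that uses $l\ge1$ edge feature coordinates gives at most $C\bar p(\theta^2/h)^l=Cn^{-1}D^{1-l}(\Gamma/h)^l$, and $\Gamma/h=\sqrt2\,t_c/M$. If $\{i,j\}$ is also used, there is a further factor $O(|\rho|)$.

This proves the claim.

There are boundedly many isomorphism types of tuples, and each has at most $\prod_uM/t_u^2$ realizations. Multiply (9) over the blocks and average over $\chi$. The total absolute contribution of one type is then at most
$$C\,M^{|V(\mathcal H)|-|E(\mathcal H)|}\prod_ut_u^{\deg u-2}, \tag{10}$$
with an extra factor $o(1)$ if some block is mixed.

Put $n_0=n/\sqrt\Lambda=M\sqrt\Lambda$. The bound (10) factors over the components of $\mathcal H$. A component with one root node contributes $O(n_0)$. A component with two root nodes contributes $O(M\Lambda)=O(n_0^2/M)$. Both are $o(n_0^2)$.

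Now take a component formed by two distinct trees with the same root. We claim that it contributes $o(n_0)$. By (10), this can fail only if no block is mixed, the root has degree one, and every other variable has degree two. In that case each of the two trees contains all neighbors of its own vertices. Each is then the whole component, so they are equal, a contradiction.

*Step 3: moments.* Write $\|v\|^2=S'+S''$, where $S'=\sum_i\sum_\tau Y_\tau^2$ and $S''$ collects the cross terms. By (7) and (8), both $\langle v,y\rangle$ and $S'$ have mean $(z_L+o(1))n_0$.

In their second moments, disjoint trees contribute at most $(z_L+o(1))^2n_0^2$. The other terms have connected $\mathcal H$ and contribute $o(n_0^2)$. Hence both variances are $o(n_0^2)$.

In $\mathbb E(S'')^2$, the graph $\mathcal H$ is either connected or has two components that each contribute $o(n_0)$. So $\mathbb E(S'')^2=o(n_0^2)$. ∎

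### C.2 Proof of Theorem 5, part 1

Fix a small $\delta>0$. On each edge, stack $E_e$ with four new standard Gaussian vectors. Apply an orthogonal $5\times5$ matrix whose first column is $(\sqrt{1-4\delta},\sqrt\delta,\sqrt\delta,\sqrt\delta,\sqrt\delta)^T$. This gives five copies of the edge features with independent standard noise. The *main copy* has mean vector $\sqrt{1-4\delta}\,\nu$. The four *spare copies* have mean vector $\sqrt\delta\,\nu$.

**Lemma C.1.** *Let $t\ge\Lambda^{-1/2}$. Suppose that $v$ is computed without two of the spare copies, and that w.h.p.*
$$\|v\|_\infty\le1,\qquad \|v\|^2\le2nt,\qquad |\langle v,y\rangle|\ge nt/2.$$
*Compute $s=S(v)/\|S(v)\|$ from the first of these copies, and $W_{ij}=s^TE_{ij}$ from the second. Then w.h.p. the signs of a leading eigenvector of $W$ have error fraction at most $C_\delta\big(\frac1\Gamma+\frac1{\Lambda t^2}\big)$, up to a global sign. The constant $C_\delta$ does not depend on $t$.*

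*Proof.* Condition on $y,\nu,A,v$. Then $S(v)=\sqrt\delta\,Q\nu+\sqrt V g$, where
$$Q=\sum_{\{i,j\}\in\mathcal E}v_iv_jy_iy_j,\qquad V=\sum_{\{i,j\}\in\mathcal E}v_i^2v_j^2,\qquad g\sim N(0,I_h).$$
By (A4), $t\sqrt D\to\infty$. Applying (2) to $(v_iy_i)$ and to $(v_i^2)$ therefore gives $Q\ge nDt^2/C$ and $V\le CnDt^2$.

In particular $Q^2\theta^2/V\ge M\Gamma/C\to\infty$. So w.h.p.
$$\langle S(v),\nu\rangle\ge\tfrac12\sqrt\delta\,Q\theta^2,\qquad \|S(v)\|^2\le2\delta Q^2\theta^2+4Vh.$$
Hence $\theta'=\langle s,\nu\rangle$ is positive and
$$\frac1{D\theta'^2}\le C_\delta\Big(\frac1\Gamma+\frac1{\Lambda t^2}\Big).$$

Next, $W=\sqrt\delta\,\theta'\,\mathrm{diag}(y)A\,\mathrm{diag}(y)+G$, with $G$ as in (F2). By (2) and (F2), $W$ is within $C\sqrt D$ of $\sqrt\delta\,\theta'\bar p\,yy^T$ in operator norm. By (F4), its leading unit eigenvector is within squared distance $C/(\delta D\theta'^2)$ of $\pm y/\sqrt n$. Each wrong sign contributes at least $1/n$ to this squared distance. ∎

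We now give the algorithm.

1. Set each label aside with probability $\delta$. For small $\delta$, the instance formed by the other labels, $A$, $X$ and the main copy still has its value of $a$ above $a_*$.
2. Compute $v^{(L)}$ on this instance. By Proposition 3, w.h.p. both $\langle v^{(L)},y\rangle$ and $\|v^{(L)}\|^2$ equal $(1+o(1))nt$. Here $t\sqrt\Lambda$ is a constant that can be made as large as we wish by the choice of $L$.
3. Clip the entries to $[-1,1]$. Since $(|x|-1)_+\le x^2/4$, the inner product with $y$ drops by at most $\|v^{(L)}\|^2/4$. The clipped vector satisfies the conditions of Lemma C.1.
4. Apply Lemma C.1. For large $L$, the error fraction is at most $1/4$.
5. Apply Lemma C.1 to the result, with $t=1$ and the other two spare copies. The error fraction becomes $o(1)$, up to sign.

W.h.p. some label was set aside. Given $y$ and everything used so far, a randomly chosen such label sits at a uniform node among the $n-o(n)$ nodes whose label was not used. It therefore fixes the sign w.h.p. This proves the first claim.

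For the second claim, take $J$ large. Each instance on $U_l$ satisfies (A1)–(A4), and by continuity it satisfies $a>a_*$. Run the algorithm on each of them and apply Lemma B.1. Any label then fixes the global sign. ∎

### C.3 Proof of Theorem 5, part 2

By Proposition 3 and the symmetry of the nodes, both $\mathbb E[v_1^{(L)}y_1]$ and $\mathbb E[(v_1^{(L)})^2]$ equal $(z_L+o(1))/\sqrt\Lambda$. Since $K\to\infty$ and $z_L\to z_*$, we get $\liminf\sqrt\Lambda\,\mathrm{Corr}_K^2\ge z_*$.

It remains to prove the upper bound. Since $a<a_*$, there are $z>z_*$ arbitrarily close to $z_*$ with $a+bz+z^3<z$. Fix one. Then fix $\delta>0$ so small that $(1+\delta)^2\bar p\le1$ and
$$\lim_{n\to\infty}\Big[a+(1+\delta)\lambda z+\sqrt\xi(\sqrt\xi+\delta)z+(1+\delta)^5z^3\Big]<z. \tag{11}$$
We show that $\mathrm{Corr}_K^2\le z/\sqrt\Lambda$ for large $n$.

*Step 1: reduction to signs.* A uniform point on a sphere is a uniformly random rotation of a uniform vertex of the inscribed cube. Rotating the features preserves both the degree of a polynomial and the law of the noise. Thus a bound $\mathbb E[fy_1]\le B\sqrt{\mathbb Ef^2}$ for the cube priors holds conditionally on the rotations. By Jensen's inequality it then holds for the spherical priors.

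We may therefore take $\chi$ uniform on $\{\pm1\}^{\mathcal V}$. In Steps 2 and 3, all moments are conditional on $\chi$.

*Step 2: admissible maps for labels and Gaussian entries.* For a label, put $T\phi=\phi(B_iy_i)$ with $B_i\sim\mathrm{Ber}(\alpha)$. This has the same conditional law as $\phi(\ell_i)$.

Next let $Y\sim N(\epsilon\sigma,1)$, where $\epsilon$ is small and $\sigma\in\{\pm1\}$ is a product of entries of $\chi$. For a polynomial $\phi$, write $\mathbb E[\phi(Y)\mid\sigma]=\phi_0+\phi_1\sigma$. Put
$$T\phi=\phi_0+\phi_1\sigma\frac B\eta,\qquad B\sim\mathrm{Ber}(\eta),\qquad \eta=\frac{e^{4\epsilon^2}-1}4.$$
This preserves the mean. The $\chi^2$-divergence between the two laws of $Y$ is $4\eta$ in either direction. So Cauchy–Schwarz gives $(2\phi_1)^2\le4\eta\operatorname{Var}\phi(Y)$. Hence $\operatorname{Var}T\phi\le\phi_1^2/\eta\le\operatorname{Var}\phi(Y)$, and the map is admissible. Here and below, a term whose Bernoulli parameter is zero is omitted.

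For $x_{ir}$ the parameter is $\eta_\mu=(1+o(1))\kappa^2/d$. For an edge feature coordinate it is $\eta_\nu=(1+o(1))\theta^2/h$.

*Step 3: an admissible map for a pair.* Write a polynomial in $(A_e,E_e)$ as $\phi=\phi(0,0)+A_e\psi(\tilde E)$. Here $\tilde E\sim N(y_e\nu,I_h)$ is conditionally independent of $A_e$.

Apply the Gaussian map to each coordinate of $\tilde E$, with variables $B_{ec}\sim\mathrm{Ber}(\eta_\nu)$. By Proposition 4, the image $\psi_0+\psi_1$ of $\psi$ has the same mean as $\psi$ and no larger variance. Here $\psi_0$ is a constant, and $\psi_1$ is a linear combination of the products
$$\prod_{c\in R}B_{ec}\,y_e\chi_c,\qquad \emptyset\ne R\subseteq[h].$$
The function $\psi_1$ vanishes unless some $B_{ec}$ equals one. Hence $(\mathbb E\psi_1)^2\le h\eta_\nu\,\mathbb E\psi_1^2$, and $h\eta_\nu\to0$.

Let $P=\bar p(1+\rho y_e)$ be the edge probability. We use $2|\psi_0\,\mathbb E\psi_1|\le\sqrt{h\eta_\nu}\,(\psi_0^2+\mathbb E\psi_1^2)$. Uniformly in $\phi$ and $\chi$,
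$$\begin{aligned}\operatorname{Var}\phi&=P\operatorname{Var}\psi+P(1-P)(\mathbb E\psi)^2\\&\ge P\operatorname{Var}\psi_1+P(1-P)(\psi_0+\mathbb E\psi_1)^2\\&\ge(1-o(1))\big[\bar p(1-\bar p)\psi_0^2+\bar p\,\mathbb E\psi_1^2\big].\end{aligned} \tag{12}$$

Take further independent Bernoulli variables $G_e,B_e',B_e''$ with respective parameters
$$p'=(1+\delta)^2\bar p,\qquad \eta'=(1+\delta)\lambda/n,\qquad \eta''=2\rho^2/\delta=O(1/D).$$
Define
$$T\phi=\phi(0,0)+\bar p\,\psi_0\Big(1+\rho y_e\frac{B'_e}{\eta'}\Big)+\frac{\bar p\,G_e}{p'}\Big(1+\rho y_e\frac{B_e''}{\eta''}\Big)\psi_1.$$
Its mean is $\phi(0,0)+P(\psi_0+\mathbb E\psi_1)=\mathbb E\phi$.

The last two terms are conditionally independent. The first of them has variance at most $\bar p(1-\bar p)\psi_0^2/(1+\delta)$. For large $n$, the second has second moment at most
$$\frac{\bar p^2}{p'}\Big(1+2|\rho|+\frac\delta2\Big)\mathbb E\psi_1^2\le\frac{\bar p\,\mathbb E\psi_1^2}{1+\delta}.$$
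By (12), the map is admissible for large $n$.

*Step 4: short derivations.* Each nonconstant term above is a character $\chi_F$ times a constant and a product of auxiliary Bernoulli variables. Say that the block *offers* $F$ if these variables all equal one. Let $w(F)$ be the probability of this event. We regard each set as tagged by its block.

For nonempty $R\subseteq[h]$, let $F_{e,R}=R\cup e$ if $R$ has odd size, and $F_{e,R}=R$ otherwise. The possible offers are as follows.

| Block | Set $F$ | $w(F)$ |
|---|---|---|
| $\ell_i$ | $\{i\}$ | $\alpha$ |
| $x_{ir}$ | $\{i,r\}$ | $\eta_\mu$ |
| pair $e$ | $e$ | $\eta'$ |
| pair $e$ | $F_{e,R}$ | $p'\eta_\nu^{\lvert R\rvert}$ |
| pair $e$ | $F_{e,R}\triangle e$ | $p'\eta''\eta_\nu^{\lvert R\rvert}$ |

A *derivation* is a family of at most $K$ sets, offered by distinct blocks, whose symmetric difference is $\{1\}$ and whose union has at most $3K$ elements. Here $1$ denotes node $1$.

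A monomial of degree at most $K$ involves at most $K$ blocks and at most $3K$ variables. Its image under $T$ involves no others. So if there is no derivation, $\chi_1$ does not occur in $Tf$. Proposition 4 gives
$$\mathrm{Corr}_K^2\le\mathbb P(\text{a derivation exists}). \tag{13}$$

*Step 5: exploring a derivation.* Order $\mathcal V$, and let $u(O)$ be the first element of a nonempty set $O$. Given a derivation, start from $O=\{1\}$. While $O\ne\emptyset$, choose an unused set $F\ni u(O)$ of the derivation and replace $O$ by $O\triangle F$. Such a set exists, because $O$ is always the symmetric difference of the unused sets. For the same reason $|O|\le3K$ throughout.

Distinct blocks make their offers independently. A union bound over the possible explorations therefore bounds (13) by $Z_K(\{1\})$, defined as follows. Set $Z_j(\emptyset)=1$. For nonempty $O$, set $Z_j(O)=0$ if $j=0$ or $|O|>3K$. Otherwise set
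$$Z_j(O)=\sum_{F\ni u(O)}w(F)\,Z_{j-1}(O\triangle F).$$

Give nodes, node feature coordinates and edge feature coordinates the respective values
$$\pi_y=\frac z{\sqrt\Lambda},\qquad \pi_\mu=(\sqrt\xi+\delta)\sqrt{\frac nd}\,\pi_y,\qquad \pi_\nu=\frac{(1+\delta)^3z^2}\Gamma.$$
Write $\pi_u$ for the value of the variable $u$. We claim that $Z_j(O)\le\prod_{u\in O}\pi_u$.

Given $O$, let $\tilde\pi_u=1/\pi_u$ for $u\in O$ and $\tilde\pi_u=\pi_u$ otherwise. Replacing $O$ by $O\triangle F$ multiplies $\prod_{u\in O}\pi_u$ by $\prod_{u\in F}\tilde\pi_u$. So the claim follows by induction on $j$ once we prove
$$\sum_{F\ni u}w(F)\prod_{u'\in F\setminus\{u\}}\tilde\pi_{u'}\le\pi_u\qquad\text{whenever }u\in O\text{ and }|O|\le3K. \tag{14}$$

*Step 6: proof of (14).* Let $\Sigma_y,\Sigma_\mu,\Sigma_\nu$ be the sums of $\tilde\pi$ over the three kinds of variables. For instance, $\Sigma_y\le n\pi_y+3K/\pi_y$. Each of $n\pi_y^2$, $d\pi_\mu^2$ and $h\pi_\nu^2$ is $\Omega(M)$, and $K=o(M)$. Hence, uniformly in $O$,
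$$\Sigma_y\le(1+o(1))n\pi_y,\qquad \Sigma_\mu\le(1+o(1))d\pi_\mu,\qquad \Sigma_\nu\le(1+o(1))h\pi_\nu.$$
It follows that
$$\Delta:=\sum_{R\ne\emptyset}\ \prod_{c\in R}\eta_\nu\tilde\pi_c\le e^{\eta_\nu\Sigma_\nu}-1\le(1+o(1))\theta^2\pi_\nu=O(1/D).$$
For each $e$ and $R$, one of the two sets in the table contains $e$ and the other does not. Both have weight at most $p'\eta_\nu^{|R|}$. We now treat the three kinds of $u$.

If $u$ is a node, the left side of (14) is at most
$$\alpha+\eta_\mu\Sigma_\mu+\eta'\Sigma_y+p'\Sigma_y\Delta\le\frac{a+\sqrt\xi(\sqrt\xi+\delta)z+(1+\delta)\lambda z+(1+\delta)^5z^3+o(1)}{\sqrt\Lambda}.$$
By (11), this is at most $\pi_y$.

If $u$ is a node feature coordinate, the left side is
$$\eta_\mu\Sigma_y\le(1+o(1))\sqrt{\xi n/d}\,\pi_y\le\pi_\mu.$$

If $u$ is an edge feature coordinate, the sets that contain their pair contribute at most $p'\eta_\nu(1+\Delta)\Sigma_y^2/2$. The other sets contribute at most $p'\eta_\nu(\eta''+\Delta)n^2/2$. By (A4), $\eta''+\Delta=O(1/D)=o(\pi_y^2)$. So the total is at most
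$$(1+o(1))\frac{n^2}2p'\eta_\nu\pi_y^2=(1+o(1))\frac{(1+\delta)^2z^2}\Gamma\le\pi_\nu.$$

This proves (14). By (13), $\mathrm{Corr}_K^2\le Z_K(\{1\})\le z/\sqrt\Lambda$ for large $n$. Letting $z$ decrease to $z_*$ completes the proof. ∎
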